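\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{\textbf{A Popov-Multiplier Proof for \\ Passivity-Based Accelerated Convex Optimisation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study gives a short proof of the conservation law and the convergence rate bounds of Cho and Shin for optimisers driven by a passive system. The key observation is that their feedback law passes the parameter error through a Popov multiplier with time-varying coefficients. One expansion of the power supplied to the passive system then yields the whole result with the original constants. The time-dilated coordinate is never inverted, and no potential has to be constructed from the objective in that coordinate. The same calculation covers arbitrary passive generators, nonsmooth convex objectives, and Nesterov's differential equation started at time zero. It also identifies a term that must be retained in the extension to adaptive control.
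\end{abstract}

\section{Introduction} \label{Sec:Intro}
Convergence rates of accelerated gradient flows are usually certified by a decreasing energy. Such energies were given for Nesterov's method in \cite{Su2016} and for a larger family of flows in \cite{Wibisono2016}, and \cite{Suh2022} derived them from conservation laws in a dilated coordinate. Cho and Shin \cite{Cho2023} carried the latter approach to dynamics of arbitrary order. Their main result, Eqs. (30)--(34) of \cite{Cho2023}, is that an optimiser built around a passive linear generator obeys a conservation law and has objective error $\mathcal{O}(1/\gamma(t))$ for a prescribed increasing function $\gamma$. However, their proof, which is the only one known to us at this generality, takes a detour. It rewrites the objective as a potential in the dilated coordinate and time, computes the partial derivatives of that potential, and recombines them along the trajectory.

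Meanwhile, other analyses work in the original variable. Differentiating a weighted objective error and applying the tangent inequality is a standard step, found in \cite{Su2016,Wibisono2016}, \cite[Sec. 5]{Hu2017} and \cite[Sec. 3.2]{Diakonikolas2019}. Its discrete counterpart is the anytime online-to-batch conversion \cite{Cutkosky2019,Joulani2020}. In control theory, pairing a nonlinearity with a combination of its argument and the rate of that argument is the idea behind the Popov criterion \cite[Sec. 7.1]{Khalil2002}. Although the ingredients are thus available, the optimisation literature combines them with a specific Lyapunov function, a time-dependent matrix inequality \cite{Hu2017,Fazlyab2018}, a dual lower bound, or a regret bound. The recent passivity analysis in \cite{Moalemi2026} concerns asymptotic convergence in discrete time.

Building on these ideas, we show that the standard step, applied directly to the input-output product of the generator, proves the main result of \cite{Cho2023} in full. The energy is that of \cite{Cho2023}, and we claim no novelty for the step itself. The contribution is the removal of the dilated potential from a proof that was already elementary. What remains is a one-line power balance, Eq. \eqref{Eq:lti_balance}, and a two-line expansion, Eq. \eqref{Eq:key}, which hold under weaker hypotheses.

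\section{Preliminaries} \label{Sec:Prelim}
This section fixes the notation for the objective and the generator. All signals are defined on an interval with left endpoint $t_0$. As in \cite{Cho2023}, the results concern any given solution on its interval of existence.

\subsection{Convex Optimisation}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, so that its Bregman divergence satisfies
\begin{equation} \label{Eq:Bregman}
D_f(p,q)\triangleq f(p)-f(q)-\ip{\nabla f(q)}{p-q}\geq 0
\end{equation}
Fix a reference point $\theta_c\in\mathbb{R}^n$, for instance a minimiser $\theta_*$ with value $f_*$ if one exists. For a differentiable curve $\theta(t)$, write $\tilde\theta\triangleq\theta-\theta_c$ and $F\triangleq f(\theta)-f(\theta_c)$. The chain rule and the definition of $D_f$ read
\begin{equation} \label{Eq:pairings}
\ip{\nabla f(\theta)}{\dot\theta}=\dot F,\qquad
\ip{\nabla f(\theta)}{\tilde\theta}=F+D_f(\theta_c,\theta)
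\end{equation}

\subsection{Passivity}
The generator enters the analysis only through the following property.

\begin{defn}[Passive Pair, after \cite{Willems1972}] \label{Defn:passive}
Signals $u(t),y(t)\in\mathbb{R}^n$ form a passive pair if there are a differentiable stored energy $V(t)\geq0$ and a dissipated power $d(t)\geq0$ such that
\begin{equation} \label{Eq:balance}
\ip{u}{y}=\dot V+d
\end{equation}
\end{defn}

The next lemma is the classical power balance of a linear system.

\begin{lem}[Linear Generator] \label{Lem:lti}
Let $P$ and $Q$ be symmetric positive semidefinite matrices, and let
\begin{equation} \label{Eq:lti}
\dot x=Ax+Bu,\qquad y=B^TPx,\qquad A^TP+PA=-Q
\end{equation}
Then $(u,y)$ is a passive pair with $V=\frac12x^TPx$ and $d=\frac12x^TQx$.
\end{lem}

\begin{proof}
Since $Bu=\dot x-Ax$, we have
\begin{equation} \label{Eq:lti_balance}
\ip{u}{y}=x^TP(\dot x-Ax)=\frac{d}{dt}\left(\frac12x^TPx\right)+\frac12x^TQx
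\end{equation}
\end{proof}

The generators of order $m\geq1$ in \cite{Cho2023} are the instances of Eq. \eqref{Eq:lti} with $x\in\mathbb{R}^{mn}$, $(A,B)$ in controllable canonical form, $A$ Hurwitz, and $P,Q>0$.

\section{Passivity-Based Analysis of Optimisers} \label{Sec:Main}
\subsection{Generic Case}
The optimiser of \cite{Cho2023} connects a passive pair $(u,y)$ to the optimisation variable through
\begin{equation} \label{Eq:loop}
v=\gamma\tilde\theta,\qquad \dot v=\alpha y,\qquad
u=-\alpha\left[\nabla f(\theta)+\nabla_v\psi(v,t)\right]
\end{equation}
where $\alpha(t)$ and $\gamma(t)$ are scalar gains and $\psi$ is a regulariser. (In \cite{Cho2023} the bracket is introduced as the $v$-gradient of $U(v,t)=\gamma[f(\theta_c+v/\gamma)-f(\theta_c)]+\psi(v,t)$. The factors $\gamma$ and $1/\gamma$ cancel in that gradient, so the algorithm is the same.) Suppose that $\theta$ and $\gamma$ are differentiable, that $\psi$ is differentiable at each point $(v(t),t)$, and that along the solution
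\begin{equation} \label{Eq:hyp}
\gamma\geq0,\qquad \dot\gamma\geq0,\qquad \psi\geq\underline\psi,\qquad \frac{\partial\psi}{\partial t}\leq0
\end{equation}
for some constant $\underline\psi$.

Let us expand the power drawn from the generator. By Eq. \eqref{Eq:loop}, it equals $\ip{\nabla f+\nabla_v\psi}{\dot v}$, and $\dot v=\gamma\dot\theta+\dot\gamma\tilde\theta$. Hence Eq. \eqref{Eq:pairings} and the chain rule for $\psi$ give
\begin{equation} \label{Eq:key}
\begin{aligned}
-\ip{u}{y}&=\ip{\nabla f(\theta)}{\gamma\dot\theta+\dot\gamma\tilde\theta}+\ip{\nabla_v\psi}{\dot v}\\
&=\gamma\dot F+\dot\gamma F+\dot\gamma D_f(\theta_c,\theta)+\frac{d\psi}{dt}-\frac{\partial\psi}{\partial t}
\end{aligned}
\end{equation}
Adding Eqs. \eqref{Eq:balance} and \eqref{Eq:key} leaves
\begin{equation} \label{Eq:decay}
\frac{d}{dt}\left(\gamma F+\psi+V\right)=-\dot\gamma D_f(\theta_c,\theta)+\frac{\partial\psi}{\partial t}-d\leq0
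\end{equation}
Integrating Eq. \eqref{Eq:decay} and discarding nonnegative terms completes the proof of the following theorem.\footnote{For continuously differentiable data the integration is the usual fundamental theorem of calculus. In general, the derivative of a monotone function is Lebesgue integrable on compact intervals, and an everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Rudin1987}. The two bounds need only the monotonicity.}

\begin{thm}[Conservation Law and Convergence Rate] \label{Thm:main}
Let a passive pair $(u,y)$ satisfy Eq. \eqref{Eq:loop} under the hypotheses above, and let $E$ be the value of $\gamma F+\psi+V$ at $t_0$. Then, for all $t\geq t_0$,
\begin{equation} \label{Eq:consv}
E=\gamma(t)\left[f(\theta(t))-f(\theta_c)\right]+\psi(v(t),t)+V(t)
+\int_{t_0}^{t}\left[\dot\gamma D_f(\theta_c,\theta)-\frac{\partial\psi}{\partial\tau}+d(\tau)\right]d\tau
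\end{equation}
and consequently
\begin{align}
f(\theta(t))-f(\theta_c)&\leq\frac{E-\underline\psi}{\gamma(t)} &&\text{whenever } \gamma(t)>0 \label{Eq:rate}\\
\psi(v(t),t)&\leq E &&\text{whenever } f(\theta(t))\geq f(\theta_c) \label{Eq:psi_bound}
\end{align}
\end{thm}

For the generator in Eq. \eqref{Eq:lti}, we have $d=\frac12x^TQx$ and
\begin{equation} \label{Eq:E}
E=\gamma_0\left[f(\theta_0)-f(\theta_c)\right]+\psi_0+\frac12x_0^TPx_0
\end{equation}
where the subscript $0$ marks values at $t_0$. Thus Eqs. \eqref{Eq:consv}, \eqref{Eq:rate} and \eqref{Eq:psi_bound} are Eqs. (30), (31)--(32) and (33) of \cite{Cho2023}, respectively. To obtain Eq. (34) there, take $\psi=R(t)\|v\|_p^q$ with $R>0$, $\dot R\leq0$, $p\geq1$ and $q>0$. For $\gamma>0$ and $F\geq0$, Eq. \eqref{Eq:psi_bound} becomes
\begin{equation} \label{Eq:theta_rate}
\|\tilde\theta(t)\|_p\leq\frac{1}{\gamma(t)}\left(\frac{E}{R(t)}\right)^{1/q}
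\end{equation}
This regulariser is printed as $R\|\tilde\theta\|_p^q$ in \cite{Cho2023}. With that literal choice, Eq. \eqref{Eq:psi_bound} gives the bound without the factor $1/\gamma$.

\begin{rem}[Popov Multiplier]
The classical Popov argument pairs $\nabla f(\theta)$ with $a\tilde\theta+b\dot\theta$ for constants $a,b\geq0$, and stores the energy $bF$. If $b$ grows with time, the derivative of this energy contains the extra term $\dot bF$. Convexity supplies at least $aF$ from the first pairing, so the choice $a=\dot b$ pays for the growth. With $b=\gamma$, the resulting signal $\dot\gamma\tilde\theta+\gamma\dot\theta$ is exactly $\dot v$.
\end{rem}

\begin{rem}[Comparison of Proofs]
Even in its shortest differential form, the argument of \cite{Cho2023} solves $v=\gamma\tilde\theta$ for $\theta(v,t)$, computes $\partial\theta/\partial t$ at fixed $v$, forms $U$, computes $\partial U/\partial t$, and assembles the total derivative of $U$ from its partial derivatives. See Eqs. (13) and (25)--(28) there. The substitution $\dot v=\gamma\dot\theta+\dot\gamma\tilde\theta$ replaces these five steps. The power balance and the chain rule for $\psi$ are common to both proofs. The Lyapunov and Kalman--Yakubovich--Popov lemmas help in choosing a generator, but its analysis needs neither. Since nothing is inverted, Eq. \eqref{Eq:decay} also holds when $\gamma=0$, where the formula for $U$ is undefined.
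\end{rem}

\begin{rem}[Nonsmooth Objectives]
The proof also applies when $U$ fails to have partial derivatives. Let $f:\mathbb{R}^n\to\mathbb{R}$ be merely convex, let $\theta$, $\gamma$ and $V$ be locally absolutely continuous, and let $\psi$ be continuously differentiable. Suppose that Eqs. \eqref{Eq:balance}, \eqref{Eq:loop} and \eqref{Eq:hyp} hold almost everywhere, with a subgradient $g(t)\in\partial f(\theta(t))$ replacing $\nabla f(\theta)$ both there and in $D_f$. As $f$ is locally Lipschitz, $F$ is locally absolutely continuous. The function $\tau\mapsto F(\tau)-\ip{g(t)}{\theta(\tau)}$ is minimal at $\tau=t$, so $\dot F=\langle g,\dot\theta\rangle$ almost everywhere. This is the usual chain rule argument of \cite[Lemme 3.3]{Brezis1973}. Therefore Eqs. \eqref{Eq:key} and \eqref{Eq:decay} hold almost everywhere, and integration gives Theorem \ref{Thm:main} again.
\end{rem}

\subsection{Particular Case: $m=1$}
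The first-order generator is $\dot x=-a_0x+u$, $y=Px$, for which $Q=2a_0P$. Lemma \ref{Lem:lti} admits every $a_0\geq0$. Nesterov's equation, reached in \cite{Cho2023} through the limit $a_0\to0$, is therefore a direct instance of Theorem \ref{Thm:main}.

Indeed, let $\theta_c=\theta_*$, and let $\theta\in C^1[0,\infty)\cap C^2(0,\infty)$ solve $\ddot\theta+\frac3t\dot\theta+\nabla f(\theta)=0$. Choose $a_0=0$, $P=I$, $\alpha=t$, $\gamma=t^2$, $\psi=0$ and $x=2\tilde\theta+t\dot\theta$. Then
\begin{equation}
\dot v=2t\tilde\theta+t^2\dot\theta=\alpha y,\qquad
\dot x=3\dot\theta+t\ddot\theta=-t\nabla f(\theta)=u
\end{equation}
and the relation $\dot x=u$ extends to $t=0$ by continuity. With $t_0=0$ we have $E=\frac12\|x(0)\|_2^2$, and Eq. \eqref{Eq:rate} returns the bound of \cite{Su2016} together with its constant:
\begin{equation}
f(\theta(t))-f_*\leq\frac{2\|\theta_0-\theta_*\|_2^2}{t^2}
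\end{equation}

\subsection{Particular Case: $m=0$}
The memoryless generator $y=u$ satisfies Eq. \eqref{Eq:balance} with $V=0$ and $d=\|u\|_2^2$, so it needs no separate argument. Theorem \ref{Thm:main} gives the bounds in Eqs. (50) and (51) of \cite{Cho2023}. The conservation law contains the term $\int_{t_0}^t\|u\|_2^2\,d\tau$, which should be added to Eq. (49) there and does not affect those bounds.

A memoryless gain can also be placed in parallel with an integrator. For the gradient flow $\dot\theta=-\nabla f(\theta)$, take $\theta_c=\theta_*$, $t_0=0$, $\alpha=1$, $\gamma=t$ and $\psi=0$. Then $u=\dot\theta$ and $y=\tilde\theta+tu$ form a passive pair with $V=\frac12\|\tilde\theta\|_2^2$ and $d=t\|u\|_2^2$. In this case Eq. \eqref{Eq:rate} is the classical estimate $f(\theta(t))-f_*\leq\|\theta_0-\theta_*\|_2^2/(2t)$.

\section{Extension to Adaptive Control} \label{Sec:AC}
The application in Sec. 4 of \cite{Cho2023} sets $\psi=0$ and adds an external signal $z$ through $\dot v+z=\alpha y$. Let us also allow a differentiable objective $f(\theta,t)$ that is convex in $\theta$. The first relation in Eq. \eqref{Eq:pairings} becomes $\langle\nabla_\theta f,\dot\theta\rangle=\dot F-\rho$, where $\rho\triangleq\frac{\partial f}{\partial t}(\theta,t)-\frac{\partial f}{\partial t}(\theta_c,t)$. The expansion in Eq. \eqref{Eq:key} now leads to
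\begin{equation} \label{Eq:port}
\frac{d}{dt}\left(\gamma F+V\right)=-d-\dot\gamma D_f(\theta_c,\theta)-\ip{z}{\nabla_\theta f}+\gamma\rho
\end{equation}
For a time-independent objective, $\rho=0$ and this is Eq. (58) of \cite{Cho2023}.

Consider the tracking error $\dot e=A_me+B_p\Phi\tilde\theta$ with $V_e=\frac12e^TP_ee$, where $A_m^TP_e+P_eA_m=-Q_e$ and $P_e,Q_e>0$. The choices made in \cite{Cho2023} are $z=\tilde\theta$ and
\begin{equation}
f(\theta,t)=-\frac12e^TQ_ee+e^TP_eB_p\Phi\tilde\theta+\frac12\tilde\theta^T\Omega^2\tilde\theta
\end{equation}
where the symmetric matrix $\Omega(t)$ is a filtered version of $\Phi^T\Phi$. They give $\ip{z}{\nabla_\theta f}=\dot V_e+\frac12e^TQ_ee+\tilde\theta^T\Omega^2\tilde\theta\geq\dot V_e$. For continuously differentiable signals, integrating Eq. \eqref{Eq:port} therefore yields
\begin{equation} \label{Eq:rate_AC}
\gamma(t)F(t)\leq E_{AC}+\int_{t_0}^t\gamma\rho\,d\tau,\qquad
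E_{AC}\triangleq\left(\gamma F+V+V_e\right)(t_0)
\end{equation}
If $\rho\leq0$, this gives the rate $F\leq E_{AC}/\gamma$ stated in Eq. (62) of \cite{Cho2023}.

The integral cannot be dropped in general, because this objective depends on time through $e$, $\Phi$ and $\Omega$. Take the scalar system with $A_m=-1$, $B_p=\Phi=P_e=1$ and $\dot\Omega=1-\Omega$, started from $e=\Omega=0$, $x=0$ and $\tilde\theta=1$. Then $F=e\tilde\theta+\frac12\Omega^2\tilde\theta^2$ and $E_{AC}=F(t_0)=0$, whereas $\dot F(t_0)=1$. Hence $F>E_{AC}/\gamma$ immediately after $t_0$. This qualification concerns only the adaptive application, since the objective in the main result is fixed.

\section{Conclusion} \label{Sec:Concl}
This study proved the conservation law and the rate bounds of the passivity-based optimiser by computing the input-output product of its generator in two ways. The state equation expresses that product through the stored energy, and the feedback law expresses it through the weighted objective error. Equating the two gives the result for every order of the generator, without a potential in the dilated coordinate. The argument shows that linearity, strict stability and strict growth of the gain are unnecessary, so lossless and memoryless generators fall under the same theorem.

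\begin{thebibliography}{99}
\bibitem{Su2016} Su, W., Boyd, S., and Cand\`es, E. J., ``A Differential Equation for Modeling Nesterov's Accelerated Gradient Method: Theory and Insights,'' \emph{Journal of Machine Learning Research}, Vol. 17, No. 153, 2016, pp. 1--43.

\bibitem{Wibisono2016} Wibisono, A., Wilson, A. C., and Jordan, M. I., ``A Variational Perspective on Accelerated Methods in Optimization,'' \emph{Proceedings of the National Academy of Sciences}, Vol. 113, No. 47, 2016. arXiv:1603.04245.

\bibitem{Suh2022} Suh, J. J., Roh, G., and Ryu, E. K., ``Continuous-Time Analysis of Accelerated Gradient Methods via Conservation Laws in Dilated Coordinate Systems,'' \emph{39th International Conference on Machine Learning}, 2022, pp. 20640--20667.

\bibitem{Cho2023} Cho, N., and Shin, H.-S., ``A Passivity-Based Method for Accelerated Convex Optimisation,'' arXiv:2306.11474, 2023. Equation numbers refer to the arXiv version bearing the 2024 IEEE copyright notice.

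\bibitem{Hu2017} Hu, B., and Lessard, L., ``Dissipativity Theory for Nesterov's Accelerated Method,'' \emph{34th International Conference on Machine Learning}, 2017, pp. 1549--1557.

\bibitem{Diakonikolas2019} Diakonikolas, J., and Orecchia, L., ``The Approximate Duality Gap Technique: A Unified Theory of First-Order Methods,'' \emph{SIAM Journal on Optimization}, Vol. 29, No. 1, 2019. arXiv:1712.02485.

\bibitem{Cutkosky2019} Cutkosky, A., ``Anytime Online-to-Batch, Optimism and Acceleration,'' \emph{36th International Conference on Machine Learning}, 2019, pp. 1446--1454.

\bibitem{Joulani2020} Joulani, P., Raj, A., Gy\"orgy, A., and Szepesv\'ari, C., ``A Simpler Approach to Accelerated Optimization: Iterative Averaging Meets Optimism,'' \emph{37th International Conference on Machine Learning}, 2020, pp. 4984--4993.

\bibitem{Khalil2002} Khalil, H. K., \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

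\bibitem{Fazlyab2018} Fazlyab, M., Ribeiro, A., Morari, M., and Preciado, V. M., ``Analysis of Optimization Algorithms via Integral Quadratic Constraints: Nonstrongly Convex Problems,'' \emph{SIAM Journal on Optimization}, Vol. 28, No. 3, 2018. arXiv:1705.03615.

\bibitem{Moalemi2026} Moalemi, S., and Forbes, J. R., ``A Passivity-Based Analysis of First-Order Momentum-Based Methods,'' arXiv:2608.05492, 2026.

\bibitem{Willems1972} Willems, J. C., ``Dissipative Dynamical Systems Part I: General Theory,'' \emph{Archive for Rational Mechanics and Analysis}, Vol. 45, 1972, pp. 321--351.

\bibitem{Rudin1987} Rudin, W., \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\bibitem{Brezis1973} Brezis, H., \emph{Op\'erateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert}, North-Holland, 1973.
\end{thebibliography}

\end{document}
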